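# Worst-Case Scaling Laws for Likelihood-Free Chunk Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A likelihood-free language model such as CALM generates $K$ tokens with one call to a sampler, and its promise rests on making $K$ large. We determine how the training loss limits $K$. The *cost* of a loss is the budget it needs to rank a correct generator above any given incorrect one, in the worst case over languages. The vocabulary, loss and decoder are fixed in advance, and a generator's size counts its weights and its queries to a next-token oracle. In this model there are three regimes. Losses that run the generator on noise independent of the data, including the energy loss with any fixed autoencoder, have optimal cost $2^{\Theta(K)}$. Losses that run it once on an input built from the data, including regression and denoising with fixed targets, have optimal cost between $2^{\Omega(\sqrt K)}$ and $2^{O(\sqrt{K\log K})}$. With two such calls the cost is polynomial in $K$. The two-call loss is explicit, and on a natural family of generators it also estimates the log-likelihood.

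## 1 Introduction

Cross-entropy splits a long sequence into one prediction per token, so that an error at any position shows up in the loss. Continuous Autoregressive Language Models (CALM; Shao et al., 2025) give up this decomposition. A generative head maps noise to a latent vector, a frozen decoder turns the vector into $K$ tokens, and the head is trained with the energy score because it has no tractable likelihood.

Shao et al. call $K$ the *semantic bandwidth* and propose it as a new axis of scaling. They report gains at $K=4$ and a larger drop in quality at $K=8$, which they tentatively attribute to model capacity. They ask for a scaling law in $K$, and whether other training objectives would do better.

Strict propriety does not answer these questions. It says that the correct distribution has the smallest expected loss, but not whether its advantage is visible with a feasible amount of data and computation. We study that quantity for whole classes of losses, and find that it depends on how a loss calls the head.

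| Class of loss | Examples | Optimal cost | Largest $K$ at budget $C$ |
|---|---|---|---|
| Blind: inputs independent of the data | energy, Brier, best-of-$N$ | $2^{\Theta(K)}$ | $\Theta(\log C)$ |
| One call on a chosen input | regression, denoising | $2^{K^{1/2+o(1)}}$ | $(\log C)^{2-o(1)}$ |
| Two calls on chosen inputs | consistency losses | $K^{O(1)}$ | $C^{\Omega(1)}$ |

Each entry concerns the best loss in its class and the worst language over a fixed vocabulary, in the oracle model of Section 2. The contributions are as follows.

- **A Limit on All Blind and One-Call Losses (Section 3):** A fixed one-call loss that succeeds with $n$ examples and budget $C$ must have $K=O(\log(2n)\log(KC))$. This holds for unbounded losses and arbitrary latent spaces, and it persists when an energy loss is added.
- **A Nearly Matching One-Call Loss (Section 4):** We construct a loss that attains this trade-off up to a factor $\log K$, for $n$ from polynomial in $K$ up to $2^{O(\sqrt{K\log K})}$. This identifies the exponent $1/2$.
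- **A Polynomial Two-Call Loss (Section 5):** One comparison between two outputs of the head controls the total variation error of the whole chunk. The number of examples is polynomial in $K$ and in the logarithm of the vocabulary size.

In this model, two calls are therefore necessary and sufficient for polynomial cost, and any number of blind calls is insufficient. The results concern what a loss can distinguish. They do not address gradient descent or inference speed.

## 2 Likelihood-Free Training

### 2.1 Heads and Losses

Fix a context and a vocabulary $\mathcal V$ of size $V\ge2$, and let $K\ge2$. A *language* is a distribution $Q$ on $\mathcal V^K$, the law of the next chunk. For a prefix $x$, we write $Q(x)$ for its probability. All maps are assumed measurable.

The designer chooses an input space $\Omega$ with a noise law $\nu$, an output space $\mathcal Z$, and a decoder $\mathcal Z\to\mathcal V^K$. A *head* is a map $G:\Omega\to\mathcal Z$. It generates a chunk by decoding $G(\varepsilon)$ with $\varepsilon\sim\nu$. The law of that chunk is $P_G$.

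Given an example $y\in\mathcal V^K$, an *$N$-call loss* draws inputs $w_1,\dots,w_N$ from a law that may depend on $y$. It then charges a real number that depends on $y$, the inputs, the outputs $G(w_1),\dots,G(w_N)$ and any auxiliary randomness. The loss and decoder do not depend on $Q$, just as a context-free autoencoder must serve every context.

- A loss is **blind** if its inputs are independent of $y$ and each has law $\nu$. The energy loss of CALM is blind: its target latents depend on $y$, but the noise fed to the head does not.
- A loss is **one-call** if $N=1$. Its input can be any corruption of $y$.

### 2.2 The Cost of a Loss

We want to separate the difficulty of chunk prediction from that of next-token prediction, so we give the head a perfect next-token model. A *query* submits a prefix $x$ and receives $Q(\cdot\mid x)$, or a failure symbol if $Q(x)=0$.

An *architecture of size $s\ge1$* is a deterministic procedure that takes weights $\theta\in\{0,1\}^s$ and an input $w$, makes at most $s$ queries, and returns an output. Its other computation is unrestricted. For each $Q$ the designer may choose arbitrary weights $\theta(Q)$. This defines the *reference head* $A_Q$. Size $K$ suffices to sample exactly from every language, so expressivity is no obstacle.

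**Definition 1.** A loss and its reference heads *succeed with $n$ examples* if the following holds for every language $Q$ and every head $G$ with $\mathrm{TV}(P_G,Q)>1/10$. On $n$ independent examples from $Q$, with the same random draws used for both heads, the total loss of $G$ strictly exceeds that of $A_Q$ with probability at least $3/4$. The *cost* is $C=nNs$.

The definition asks the loss to reject bad generators without help from architectural restrictions on $G$. Taking $G=A_Q$ shows that success forces $\mathrm{TV}(P_{A_Q},Q)\le1/10$.

For upper bounds we use one observation. Suppose the loss lies in $[0,1]$, and every bad head has expected loss at least $\eta$ above that of $A_Q$. By Chebyshev's inequality, the loss succeeds with

$$n=\lceil4/\eta^2\rceil. \tag{1}$$

**Theorem 1.** *Fix $V\ge2$. As $K\to\infty$, the least cost in Definition 1 is*

1. *$2^{\Theta(K)}$ among blind losses;*
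2. *at least $2^{\Omega(\sqrt K)}$ and at most $2^{O(\sqrt{K\log K})}$ among one-call losses, and also among sums of a one-call loss and a blind loss;*
3. *at most $O(K^5\log^2K)$ among two-call losses.*

Theorem 1 follows from the next three sections, as shown in Appendix A.5.

## 3 Limits of Blind and One-Call Losses

**Theorem 2.** *Suppose that a one-call loss, or the sum of a one-call loss and a blind loss, succeeds with $n$ examples at cost $C$. Then*

$$K\le(5+\log_2n)\,\bigl(14+3\log_2(KC)\bigr).$$

*If the loss is blind, then $K\le13+3\log_2(KC)$.*

For example, a one-call loss with polynomially many examples needs reference heads of size $2^{\Omega(K/\log K)}$. The proof is in Appendix A.2. The bad heads it uses have size at most $2Ks$ and total variation error above $4/5$.

To see the idea, consider a language whose last token is a random function of the preceding tokens $u$. A loss can test that token only when the head looks up the same $u$ that occurs in the example. On blind noise this almost never happens.

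A one-call loss can steer the head toward $u$ by placing information about $u$ in the input. The amount has to be right at every depth. If the input says too much about some prefix, the head can tell that it is not ordinary noise. It can then answer correctly in training and incorrectly in generation. If the input says too little, a small head cannot find $u$.

The information in the input must therefore track the entropy of each prefix to within $O(\log(KC))$ bits. There are $2^{\Omega(K/\log(KC))}$ entropy profiles that differ at this resolution. The loss sees only $y$, so it must guess the profile, and it needs about that many examples to guess correctly once.

## 4 Training with One Call

### 4.1 Planted Races

Both of our losses use the exponential form of the Gumbel-max trick. Let $P$ be a distribution on a finite set, and give each element $x$ an independent *clock* $E_x\sim\mathrm{Exp}(1)$. The *winner* $x^*$ maximizes $P(x)/E_x$. The *margin* $\Delta$ is the largest of these values minus the second largest.

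**Lemma 1.** *The winner has law $P$, and $\Pr[\Delta\le\sigma]\le2\sigma$ for all $\sigma\ge0$. Consequently $\mathbb E[\Delta\mathbf 1_{\mathcal F}]\ge\Pr[\mathcal F]^2/4$ for every event $\mathcal F$.*

The proof is in Appendix A.1. For a cap $B\ge2$, put

$$\omega(t)=\min(1/t,B),\qquad \Gamma=\mathbb E\,\omega(E_x)=\int_0^B(1-e^{-1/t})\,dt.$$

The integrand lies between $1/(1+t)$ and $\min(1,1/t)$, so $1\le\Gamma\le1+\ln B$.

To *plant* $y$, draw its clock from the density $\omega(t)e^{-t}/\Gamma$ and leave the other clocks unchanged. This multiplies the joint density by $\omega(E_y)/\Gamma$. If $y\sim P$, the posterior probability of $x$ is proportional to $P(x)\omega(E_x)$. Away from the cap, the best guess of the planted element is thus the winner of the race. The same guessing rule, run on unplanted clocks, is a sampler.

### 4.2 The First-Error Loss

Split the chunk into $r=\lceil K/b\rceil$ blocks of at most $b$ tokens. The noise consists of $r$ rows of clocks, where row $i$ has one clock $E_{i,x}$ for each value $x$ of block $i$. The head outputs a string of at most $r$ blocks, which the decoder pads with a fixed token.

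> **Algorithm 1: First-Error Loss**
>
> **Input:** an example $y$ with blocks $y_1,\dots,y_r$, a head $G$, and constants $B,\rho$.
>
> 1. Draw $i\in\{1,\dots,r\}$ with probability proportional to $(\rho\Gamma)^{i-1}$.
> 2. Draw the clocks, planting $y_j$ in row $j$ for each $j\le i$.
> 3. Call $G$ once on the clocks.
> 4. Charge 1 if the output begins with $y_{<i}$ but not with $y_{\le i}$. Otherwise charge 0.

**Theorem 3.** *For every $1\le b\le K$, there are choices of $B,\rho$ and reference heads for which Algorithm 1 succeeds with*

$$n=(K\log_2V)^{O(r)},\qquad s=V^{O(b)}(K\log_2V)^{O(r)}.$$

*The implied constants are absolute, and the reference heads use no weights.*

The proof is in Appendix A.3. For fixed $V$ and $b\ge\sqrt{K\log K}$, these bounds give $\log n\cdot\log(KC)=O(K\log K)$, within a factor $\log K$ of Theorem 2.

Charging only the first error is what keeps the reference head small. A reward for long correct prefixes would favor heads that search the whole tree for rare paths with favorable clocks. Under Algorithm 1, going deeper can only add charges, so branches of low weight can be pruned.

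## 5 Training with Two Calls

Now use one row of $V$ clocks per token. The head receives a prefix $x$ of length $k-1$ and the rows $E_k,\dots,E_K$. It returns the remaining tokens $G(x;E_{\ge k})$, which form the empty string when $x$ is a full chunk. Generation is a single call with the empty prefix.

> **Algorithm 2: Planted Consistency Loss**
>
> **Input:** an example $y$ with tokens $y_1,\dots,y_K$, a head $G$, and a cap $B$.
>
> 1. Draw $k$ uniformly from $\{1,\dots,K\}$.
> 2. Draw rows $E_k,\dots,E_K$, planting $y_k$ in row $k$.
> 3. Charge 0 if $G(y_{<k};E_{\ge k})$ equals $y_k$ followed by $G(y_{\le k};E_{>k})$. Otherwise charge 1.

The two calls can run in parallel, and the loss needs no teacher or critic.

For a language $P$, the *race head* $R_P$ extends its prefix one token at a time. At position $k$ it picks the winner of row $k$ under the current conditional of $P$, using the uniform conditional after a prefix of probability zero. It has size $K$ and samples exactly from $P$.

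**Theorem 4.** *Let $\ell(G,y)$ be the expected charge of Algorithm 2.*

1. *For every language $Q$ and every head $G$, with $\xi=\mathbb E_{y\sim Q}[\ell(G,y)-\ell(R_Q,y)]$, we have $\xi\ge-V/B$ and*
$$\mathrm{TV}(P_G,Q)\le2K\sqrt{\Gamma\,(\xi+V/B)}+KV/B.$$
*With $B=(10KV)^6$, the loss succeeds with $s=K$ and $n=O(K^4\log^2(KV))$.*

2. *For every language $P$ and every $y$ with $P(y)>0$,*
$$0\le-\ln P(y)-K\Gamma\,\ell(R_P,y)\le\frac1B\sum_{k=1}^K\frac1{P(y_k\mid y_{<k})}.$$

The proof is in Appendix A.4. Part 1 is an analogue of Pinsker's inequality that holds for arbitrary heads. Part 2 shows that the rescaled loss estimates the log-likelihood of a race head from its outputs alone.

Race heads also have the usual Gumbel property: replacing each clock $E$ by $E^T$ gives token-level sampling at temperature $T$. We do not claim this property, or Part 2, for heads that are only approximately optimal.

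## 6 Related Work

### 6.1 Likelihood-Free Losses

**Scoring from Samples.** CALM builds on proper scoring rules (Gneiting & Raftery, 2007). Frongillo et al. (2022) characterize the proper losses computable from a fixed number of independent model samples. Their expectations are polynomials in the model's law, and strict propriety needs at least two samples. Those losses are blind, whereas ours choose the input of the head. Arora et al. (2017) showed that bounded-capacity discriminators can be fooled by generators of small support, and our blind lower bound is in the same spirit. The main new results here are the two bounds for one-call losses and their separation from two-call losses.

**Temperature.** Yan et al. (2026) determine, up to a factor depending on $k$, the cost of exact sampling at temperature $1/k$ from samples alone. That result concerns decoding from a given model.

### 6.2 One-Step Generation

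**Noise as Input.** Draxler et al. (2025) feed per-token noise to the model, which makes a chunk a deterministic function of its input. They train by distillation or by inverting the model's own conditionals. The race head is their construction with exponential clocks. Peng et al. (2026) and Tang et al. (2026) prove limits for decoders that sample positions independently. Those are limits of expressivity, while Theorem 2 applies to heads that can sample every language exactly.

**Regression and Consistency.** Quantile regression trains a scalar sampler with one call, and Ostrovski et al. (2018) apply it autoregressively. Consistency models (Song et al., 2023) and flow map language models (Lee et al., 2026) train one-step generators by relating several evaluations of a network. Algorithm 2 borrows this idea, which goes back to temporal-difference learning (Sutton, 1988). Theorem 2 gives a setting in which no fixed regression target can replace it at polynomial cost. Rohatgi et al. (2025) prove a different computational-statistical trade-off, for next-token prediction under misspecification.

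### 6.3 Techniques

Exponential races are standard (Maddison et al., 2014). Planting is related to the Poisson matching lemma (Li & Anantharam, 2021) and to the hashing protocol of Goldwasser & Sipser (1986). The price of guessing an entropy profile is analogous to redundancy in universal coding (Rissanen, 1984). To handle weights that depend on the language, we use presampling (Unruh, 2007; Coretti et al., 2018).

## 7 Conclusion and Future Work

In the worst case over languages, the loss limits semantic bandwidth even when the head has a perfect next-token model. At budget $C$, blind losses reach $\Theta(\log C)$ tokens, one-call losses reach $(\log C)^{2-o(1)}$, and two-call losses reach $C^{\Omega(1)}$. Several questions remain.

- **The Exact Rate.** The one-call bounds differ by a factor $\sqrt{\log K}$ in the exponent.
- **Learned Losses.** Theorem 2 does not cover teachers, critics or encoders that adapt to $Q$. It also does not cover samplers that call the head repeatedly.
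- **Natural Language.** The hard languages are built from random tables. We do not claim that they explain CALM's behavior at $K=8$.
- **Optimization.** Algorithm 2 uses a 0–1 charge and $KV$ noise coordinates. Practical use would need a differentiable surrogate and experiments.

## A Proof

### A.1 Proof of Lemma 1

The arrival times $E_x/P(x)$ are independent exponentials with rates $P(x)$. The first arrival has label law $P$ and occurs at a time $\tau\sim\mathrm{Exp}(1)$. Given both, the wait $\tau'$ for the second arrival is exponential with rate $1-P(x^*)\le1$, and is infinite if that rate is zero.

The margin $\Delta=1/\tau-1/(\tau+\tau')$ increases with $\tau'$, so it suffices to treat rate 1. Then $t=\tau+\tau'$ has mean 2, and given $t$ the variable $\tau'$ is uniform on $(0,t)$. Since $\Delta\ge\tau'/t^2$, we get $\Pr[\Delta\le\sigma]\le\mathbb E[\sigma t]=2\sigma$. Finally,

$$\mathbb E[\Delta\mathbf 1_{\mathcal F}]=\int_0^\infty\Pr[\mathcal F,\Delta>\sigma]\,d\sigma\ge\int_0^\infty(\Pr[\mathcal F]-2\sigma)_+\,d\sigma=\frac{\Pr[\mathcal F]^2}4.\qquad\square$$

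### A.2 Proof of Theorem 2

We use one external result. A distribution on bit strings is *$m$-bit-fixing* if at most $m$ coordinates are fixed and the others are independent and uniform.

**Lemma 2** (Coretti et al., 2018, Lemma 1). *Let $X$ be a uniform bit string and let $Z\in\{0,1\}^S$ be a function of $X$. For every $\gamma>0$ and positive integer $m$, there are mixtures $Y_z$ of $m$-bit-fixing distributions with the following property. For every algorithm that receives $Z$ and reads at most $q<m$ coordinates of the string, replacing $X$ by a draw from $Y_Z$ changes its acceptance probability by at most $(S+\log_2(1/\gamma))\,q/m+\gamma$.*

The lemma extends to randomized algorithms by averaging.

We will show that for all positive integers $r,b$ with $rb+1\le K$,

$$\frac5{16}\le n\,2^{1-r}+1000K^2C^3\,2^{-b}, \tag{2}$$

and that the first term on the right can be dropped for a blind loss.

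**Step 1: The Languages.** We use only two tokens, 0 and 1. A *profile* is a vector $\pi\in\{0,1\}^r$ with $\pi_1=1$. A *node* of level $i$, for $1\le i\le r$, is a string of $i$ blocks of $b$ bits. Nodes of level $r$ are *leaves*. Every non-leaf node $v$ has a table entry $f(v)\in\{0,1\}^b$, and every leaf $u$ has an entry $h(u)\in\{0,1\}$. The profile and all entries are independent and uniform.

The language $Q$ first generates a leaf $u$. Block $i$ is uniform if $\pi_i=1$, and is the value of $f$ on the preceding blocks if $\pi_i=0$. The language then appends $h(u)$ and pads with zeros. The language $Q'$ is the same with $1-h$ in place of $h$, so $\mathrm{TV}(Q,Q')=1$.

Both languages give a node $v$ the same probability $\mu(v)$. At level $i$ this is either 0 or $2^{-H_i}$, where $H_i=b(\pi_1+\dots+\pi_i)\ge b$.

We answer a query at $x$, for either language, by walking down the tree. The walk *visits* in order each node that is a prefix of $x$ and has positive probability, and reads its entry. One query visits at most $r$ nodes and reads at most $K$ table bits, at most one of them from $h$.

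**Step 2: A Bad Head.** For a leaf $u$, let $\kappa_u$ be the law of the input of the one-call term when the example is $u$ followed by a uniform bit and the padding. Let $\Lambda_u$ be the density of the part of $\kappa_u$ that is absolutely continuous with respect to $\nu$. Choose a $\nu$-null set $\Omega_0$ that carries all the singular parts. For a blind loss, take $\Lambda_u=0$ and $\Omega_0=\emptyset$.

For a node $v$, let $\Lambda_v$ be the uniform average of $\Lambda_u$ over all leaves extending $v$. These functions depend on neither the profile nor the tables, and $\int\Lambda_v\,d\nu\le1$. Define

$$W_v(w)=\mu(v)\Lambda_v(w),\qquad D=32rC.$$

Call $v$ *heavy* at $w$ if $W_v(w)>D$. The integrals $\int W_v\,d\nu$ sum to at most 1 on each level. By Markov's inequality,

$$\nu\{w:\text{some node is heavy at }w\}\le r/D=1/(32C). \tag{3}$$

The *guarded run* on $w$ aborts at once if $w\in\Omega_0$. Otherwise it evaluates $A_Q(w)$ and $A_{Q'}(w)$, aborting as soon as it visits a heavy node and before reading that node's entry. Whether it aborts is symmetric in $Q$ and $Q'$.

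Let $G(w)=A_Q(w)$ if the guarded run aborts, and $G(w)=A_{Q'}(w)$ otherwise. Define $G'$ with the two languages exchanged. By (3),

$$\mathrm{TV}(P_G,Q)\ge1-\tfrac1{10}-\tfrac1{32}>\tfrac45,$$

and likewise $\mathrm{TV}(P_{G'},Q')>4/5$. Each of these heads uses $2s$ bits of weights and at most $2Ks$ queries.

**Step 3: A Test.** Given $n$ examples and the random draws of the loss, define $d_j$ for example $j$ as the sum of two terms:

- the blind charge of $A_{Q'}$ minus that of $A_Q$;
- the one-call charge of $A_{Q'}$ minus that of $A_Q$, computed by the guarded run and replaced by 0 if that run aborts.

A term is omitted if the loss does not contain it. The test accepts if $\sum_jd_j>0$.

There are at most $nN\le C$ blind inputs. By (3), with probability at least $31/32$ none of them would cause an abort. In that case $\sum_jd_j$ equals the total loss of $G$ minus that of $A_Q$. It also equals the total loss of $A_{Q'}$ minus that of $G'$.

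By Definition 1, the test therefore accepts with probability at least $23/32$ on examples from $Q$, and at most $9/32$ on examples from $Q'$. Its advantage is at least $7/16$ for every profile and all tables.

**Step 4: Removing the Weights.** Fix $\pi$. The pair $(\theta(Q),\theta(Q'))$ is a $2s$-bit function of the tables. Given this pair, drawing the examples and running the test reads at most $nK+2nNsK\le q:=3KC$ table bits.

Apply Lemma 2 with $\gamma=1/32$ and $m=32(2s+5)q\le672KC^2$. Each of the two acceptance probabilities changes by at most $1/16$.

We may therefore work in the following experiment. First draw $\pi$ uniformly. Then draw the two weight strings and at most $m$ fixed table bits from some law depending on $\pi$. Finally draw all other table bits uniformly. The average advantage of the test is still at least $5/16$.

Call a first block *touched* if some node beginning with it has a fixed bit in its entry. Call a node touched if its first block is. At most $m$ of the $2^b$ first blocks are touched.

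**Step 5: The Test Must Read a Label.** Example $j$ consists of a leaf $u_j\sim\mu$ and a label, which is $h(u_j)$ under $Q$ and $1-h(u_j)$ under $Q'$. Introduce a third, *null* experiment in which the labels are fresh uniform bits. Let $\mathcal B$ be the event that some $u_j$ is touched, or two of the $u_j$ coincide, or the computation of $d_1,\dots,d_n$ reads some $h(u_j)$.

Condition on the profile, weights and fixed bits, on $f$, on distinct untouched leaves $u_1,\dots,u_n$, and on $h$ outside those leaves. In all three experiments the label vector is then uniform. The computation is the same function of the labels and the loss's randomness until it first reads some $h(u_j)$.

Hence $\mathcal B$ has the same probability in all three experiments, and so does the event that the test accepts and $\mathcal B$ fails. The advantage is thus at most $\Pr[\mathcal B]$, which gives

$$\Pr[\mathcal B]\ge5/16\quad\text{in the null experiment}. \tag{4}$$

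We bound this probability from above. Touched leaves contribute at most $nm2^{-b}$, and coincidences contribute at most $n^22^{-b}$.

Given the tables, $u_j$ is independent of each blind input and of the inputs for the other examples. The runs on those inputs read at most $2C$ bits of $h$. Since $\mu(u)\le2^{-b}$, they contribute at most $2nC2^{-b}$ over all $j$. Therefore

$$\Pr[\mathcal B]\le675KC^32^{-b}+np, \tag{5}$$

where $p$ is the probability that an example's leaf $u$ is untouched and the guarded run on its own input reads $h(u)$. For a blind loss, $p=0$.

**Step 6: Reading the Label Requires Guessing the Profile.** In the null experiment the input has law $\kappa_u$, given $u$ and the tables. The guarded run reads nothing on $\Omega_0$. Hence

$$p=\mathbb E\int\sum_{\substack{u\text{ untouched}\\ h(u)\text{ read on input }w}}W_u(w)\,\nu(dw). \tag{6}$$

Put $\lambda=2D\,2^{-b}$, and call a visited node *faint* if $W_v(w)<\lambda$. If $h(u)$ is read, then every node on the path to $u$, including $u$, was visited and is not heavy. We split (6) into two cases.

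*Case 1: some node on the path is faint.* Fix $w$, the profile, the weights and the fixed bits. Let $v$ be an untouched node of level $i$. The entries at and below $v$ are read only after $v$ is visited. Conditional on a visit to $v$ they are therefore still uniform, and $\mu(v)=2^{-H_i}$. Averaged over these entries, the continuation of $v$ is a uniform string. Thus

$$\mathbb E\Big[\sum_{u\text{ extending }v}W_u(w)\ \Big|\ v\text{ is visited}\Big]=2^{-H_i}\Lambda_v(w).$$

For a visited node, being faint means exactly that this deterministic number is below $\lambda$. A guarded run visits at most $2rs$ nodes. Summing over $v$ shows that Case 1 contributes at most $2rs\lambda$.

*Case 2: no node on the path is faint.* Then

$$\lambda\le2^{-H_i}\Lambda_{u_{\le i}}(w)\le D\qquad\text{for }i=1,\dots,r. \tag{7}$$

Each $H_i$ is a multiple of $b$, and $D/\lambda<2^b$. So for a given pair $(u,w)$, at most one profile satisfies (7).

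Condition (7) does not involve the tables. For untouched $u$, averaging over the free table bits gives $\mathbb E\,\mu(u)=2^{-rb}$, whatever the profile. Case 2 therefore contributes at most

$$\sum_u2^{-rb}\int\Lambda_u(w)\,\Pr_\pi[(7)\text{ holds}]\,\nu(dw)\le2^{1-r}.$$

Together the cases give $np\le n2^{1-r}+128r^2C^22^{-b}$. With (4), (5) and $r\le K$, this proves (2).

**Step 7: Choosing the Blocks.** For a blind loss, take $r=1$ and $b=K-1$. Then (2) gives $2^{K-1}\le3200K^2C^3$, so $K\le13+3\log_2(KC)$.

In general, take $r=\lceil\log_2n\rceil+4$. If $K\le r$, the claim is immediate. Otherwise take $b=\lfloor(K-1)/r\rfloor$. Since $n2^{1-r}\le1/8$, inequality (2) gives $2^b\le5334K^2C^3$, so $b\le13+3\log_2(KC)$. The claim follows from $K\le r(b+1)$. $\square$

### A.3 Proof of Theorem 3

Set

$$M=V^b,\qquad\sigma=\frac1{100r},\qquad B=\frac M\sigma,\qquad\rho=\frac{\sigma^3}{4\Gamma^2},\qquad g=\frac{(\rho\sigma)^r}2.$$

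Since $\Gamma=O(K\log_2V)$, we have $1/g=(K\log_2V)^{O(r)}$.

**Step 1: The Expected Loss.** In this proof a node is a string of $0$ to $r$ blocks, and $|v|$ is its number of blocks. Given the clocks, define

$$W_v=Q(v)\prod_{j\le|v|}\omega(E_{j,v_j}).$$

For an output $a$, let $\partial a$ be the set of nodes that are not prefixes of $a$ but whose parent is. Put

$$J(a)=\sum_{v\in\partial a}\rho^{|v|-1}W_v.$$

Algorithm 1 charges 1 exactly when $y_{\le i}\in\partial a$. Planting $i$ blocks multiplies the density of the clocks by $\Gamma^{-i}\prod_{j\le i}\omega(E_{j,y_j})$. So the expected loss of $G$ on $y\sim Q$ is

$$\frac{\mathbb E\,J(G(E))}{\Gamma\sum_{i=1}^r(\rho\Gamma)^{i-1}}, \tag{8}$$

where the clocks $E$ are unplanted. The denominator is at most $2\Gamma$.

**Step 2: Bad Heads Are Suboptimal.** Define a full path $a^*$ by letting $a_i^*$ win the race in row $i$ under the block conditional $Q(\cdot\mid a^*_{<i})$. By Lemma 1, $a^*\sim Q$. At level $i$, write $S_x=Q(x\mid a^*_{<i})\,\omega(E_{i,x})$. Consider three conditions:

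- no clock in row $i$ is below $1/B$;
- the margin of the race exceeds $\sigma$;
- $\sum_xS_x\le\Gamma/\sigma$.

They fail with probabilities at most $\sigma$, $2\sigma$ and $\sigma$, by a union bound, Lemma 1 and Markov's inequality respectively. So they hold at all levels with probability at least $0.96$. Assume that they do.

Let $a\ne a^*$, and let $i$ be the first level at which $a^*_{\le i}$ is not a prefix of $a$. Put $W=W_{a^*_{<i}}$, so that $W\ge\sigma^{i-1}$. Levels before $i$ contribute equally to $J(a)$ and $J(a^*)$. Level $i$ contributes at least $\rho^{i-1}W\sigma$ more to $J(a)$. Later levels contribute a nonnegative amount to $J(a)$, and their contribution to $J(a^*)$ is at most

$$\sum_{j>i}\rho^{j-1}W(\Gamma/\sigma)^{j-i+1}\le\rho^{i-1}W\cdot\frac{2\rho\Gamma^2}{\sigma^2}=\rho^{i-1}W\,\frac\sigma2.$$

Hence $J(a)\ge J(a^*)+g$.

If $\mathrm{TV}(P_G,Q)>0.1$, then $\Pr[G(E)\ne a^*]>0.1$. It follows that

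$$\mathbb E\,J(G(E))\ge\mathbb E\min_aJ(a)+0.06\,g. \tag{9}$$

**Step 3: A Small Head Is Nearly Optimal.** Put $\lambda=g/(100B)$ and $L=(r+1)\Gamma^r/\lambda^2$. Call a node *active* if it and all its ancestors have weight $W_v\ge\lambda$. The root is active.

The reference head searches downward for the active nodes. If it finds more than $L$, it outputs the root. Otherwise it minimizes $J$ over the active nodes and their children. A block conditional takes at most $M$ queries, so the head needs at most $2M^2(L+1)$ queries. This is within the claimed bound on $s$.

The children of any node $v$ have total weight at most $BW_v$. Let $a$ minimize $J$ over all nodes. If $a$ is active, it is a candidate. Otherwise its shortest inactive prefix $a'$ is a candidate, and $W_{a'}<\lambda$. Every node of $\partial a'$ lies in $\partial a$ or is a child of $a'$. Hence $J(a')\le J(a)+\lambda B$.

The weights at level $i$ have expected sum $\Gamma^i$. So the expected number of active nodes is at most $(r+1)\Gamma^r/\lambda$, and it exceeds $L$ with probability at most $\lambda$. On that event the head outputs the root, for which $J\le B$. Therefore

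$$\mathbb E\,J(A_Q(E))\le\mathbb E\min_aJ(a)+2\lambda B=\mathbb E\min_aJ(a)+0.02\,g. \tag{10}$$

By (8), (9) and (10), every bad head has expected loss at least $g/(50\Gamma)$ above that of $A_Q$. Equation (1) gives the bound on $n$. $\square$

### A.4 Proof of Theorem 4

**Part 1.** Fix $k$, and draw $y_{<k}\sim Q$ and independent unplanted rows $E_{\ge k}$. Put $S_x=Q(x\mid y_{<k})\,\omega(E_{k,x})$, and let $x^*$ and $\Delta$ be the winner and margin of row $k$.

Let $a$ be the first token of $G(y_{<k};E_{\ge k})$. Let $\chi$ indicate that the rest of this output equals $G(y_{<k}a;E_{>k})$. Undoing the planting and summing over $y_k$, the probability of charge 0 at position $k$ is $\mathbb E[S_a\chi]/\Gamma$. For the race head it is $\mathbb E[S_{x^*}]/\Gamma$. Hence

$$\xi=\frac1{K\Gamma}\sum_{k=1}^K\mathbb E[S_{x^*}-S_a\chi]. \tag{11}$$

The winner maximizes $S_x$ unless its own clock is below $1/B$. By independence of the clocks,

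$$\mathbb E\big[\max_xS_x-S_{x^*}\big]\le\sum_x\Pr[E_{k,x}<1/B]\;\mathbb E\sum_{z\ne x}S_z\le\frac{V\Gamma}B.$$

Let $\mathcal F_k$ be the event that no clock in row $k$ is below $1/B$, and that $a\ne x^*$ or $\chi=0$. The quantity $\max_xS_x-S_a\chi$ is nonnegative, and is at least $\Delta$ on $\mathcal F_k$. Lemma 1, applied for each prefix and followed by Jensen's inequality, bounds its mean below by $\Pr[\mathcal F_k]^2/4$. By (11) and Cauchy–Schwarz,

$$\xi+\frac VB\ge\frac1{4K^2\Gamma}\Big(\sum_k\Pr[\mathcal F_k]\Big)^2. \tag{12}$$

Now draw all $K$ rows and let $z=R_Q(\emptyset;E)$, so that $z\sim Q$. The prefix $z_{<k}$ is independent of the rows $E_{\ge k}$. Therefore $\mathcal F_k$, evaluated at this prefix, has the same probability as above.

Suppose no clock is below $1/B$ and none of these events occurs. Then for every $k$, the output $G(z_{<k};E_{\ge k})$ is $z_k$ followed by $G(z_{\le k};E_{>k})$. Hence $G(\emptyset;E)=z$. This coupling gives

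$$\mathrm{TV}(P_G,Q)\le\sum_k\Pr[\mathcal F_k]+KV/B,$$

and (12) yields the stated inequality.

For $B=(10KV)^6$ we have $KV/B\le0.01$. Also $\Gamma\le60KV$, so $V/B\le1/(1000K^2\Gamma)$. If $\mathrm{TV}(P_G,Q)>0.1$, then $\xi+V/B\ge1/(500K^2\Gamma)$, and hence $\xi\ge1/(1000K^2\Gamma)$. Equation (1) gives the bound on $n$.

**Part 2.** Put $p=P(y_k\mid y_{<k})$. The race head is charged at position $k$ exactly when $y_k$ loses its race. Given that its clock equals $t$, this has probability $1-e^{-t(1-p)/p}$. So $\Gamma$ times the probability of a charge is

$$\int_0^\infty\omega(t)\,\big(e^{-t}-e^{-t/p}\big)\,dt.$$

With $1/t$ in place of $\omega(t)$, this is Frullani's integral and equals $\ln(1/p)$. The cap lowers the integrand only for $t<1/B$, and by at most $1/p$, because $0\le e^{-t}-e^{-t/p}\le t/p$. Summing over $k$ proves the claim. $\square$

### A.5 Proof of Theorem 1

The lower bounds follow from Theorem 2 and $n\le C$.

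For the blind upper bound, take $R_Q$ as the reference head. Decode two independent samples $x_1,x_2$ and use the Brier estimator of Shao et al. (2025), rescaled to a loss in $[0,1]$:

$$\tfrac12\big(1+\mathbf 1[x_1=x_2]-\mathbf 1[x_1=y]-\mathbf 1[x_2=y]\big).$$

The expected loss of $G$ exceeds that of $R_Q$ by $\frac12\|P_G-Q\|_2^2\ge2\,\mathrm{TV}(P_G,Q)^2/V^K$. By (1), the cost is $2^{O(K)}$.

The one-call upper bound is Theorem 3 with $b=\lceil\sqrt{K\log_2K}\,\rceil$. The two-call upper bound is Theorem 4. $\square$
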